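# Collapsing Can Destroy Uniform Ergodicity: Sharp Thresholds for Two-Block Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrating a variable out of one block of a two-block Gibbs sampler cannot worsen its $L^2$ rate. In their study of Bayesian lassos, Kyung, Gill, Ghosh and Casella (2010) stated a corresponding inequality in total variation. We show that this inequality can fail after two iterations, and we determine how far the failure goes for normal targets. A two-block normal sampler with rate $r\in(0,1)$ is never uniformly ergodic, yet it is always the collapse of a uniformly ergodic sampler with one extra binary variable. An extra variable can bring the worst-case distance below one in $n$ iterations if and only if $n\ge r/(1-r)$, in any dimension. For normal location models with a positive log-concave marginal density, a uniformly ergodic augmentation exists exactly when that density is sub-Gaussian. For the Bayesian lasso with a fixed penalty, one binary variable restores uniform ergodicity when the variance is known and the design is rank deficient. When the variance has the scale-invariant prior and is updated with the local scales, no extra variable can do so.

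**Keywords:** Collapsed Gibbs Sampler, Data Augmentation, Uniform Ergodicity, Total Variation, Bayesian Lasso

## 1 Introduction

A common way to improve a Gibbs sampler is to integrate out some of its variables. The same operation is used in proofs, where convergence is established for a convenient large model and then transferred to a marginal model. It is therefore useful to know which convergence properties survive marginalization. We study this question for uniform ergodicity, which bounds the burn-in independently of the starting point.

Let $(X,Y)$ have joint density $f(x|y)\pi(y)$, where $x\in\mathbb R^k$ and $y$ ranges over an open subset of $\mathbb R^d$. We also write $\pi$ for the law of $Y$. An *augmentation* is a Markov kernel $g(dz|x,y)$ into a standard Borel space. It adds a variable $Z$ without changing the law of $(X,Y)$. We compare the scans

$$
\text{collapsed: } Y\to X\to Y',\qquad\qquad \text{grouped: } Y\to (X,Z)\to Y',
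$$

in which each arrow is an exact conditional draw. Their transition kernels for $Y$ are denoted by $C$ and $K$. Both are reversible with respect to $\pi$. With $\|P-P'\|=\sup_A|P(A)-P'(A)|$, put

$$
D_K(n)=\sup_y\|K^n(y,\cdot)-\pi\|.
$$

The kernel $K$ is *uniformly ergodic* if $D_K(n)\to0$. This holds if $K^n(y,\cdot)\ge c\,\nu(\cdot)$ for all $y$, for some $n$, some $c>0$ and some probability measure $\nu$ (Meyn and Tweedie 1993, Chapter 16).

Our lower bounds hold for the essential supremum, so they do not depend on versions of conditional distributions. In our constructions $Z$ takes finitely many values, and Bayes' formula defines $K(y,\cdot)$ at every $y$.

### 1.1 Grouping and Collapsing

Liu, Wong and Kong (1994) showed that the operator norm of $C$ on mean-zero functions in $L^2(\pi)$ is at most that of $K$; see also Liu (1994). Mak and Hobert (2026) proved that every blocked or collapsed variant of a full Gibbs sampler inherits a spectral gap from it. With three or more blocks, grouping can worsen the rate even for normal targets (Roberts and Sahu 1997). With two blocks the $L^2$ ordering has no exceptions, so in that sense conditioning on $Z$ never helps.

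Papaspiliopoulos and Roberts (2008) classified Gibbs samplers for linear hierarchical models as uniformly, geometrically or subgeometrically ergodic, according to their tails and parametrization. They also cautioned that an ordering of operator norms need not settle the comparison between grouped and collapsed samplers.

### 1.2 Comparisons in Total Variation

Kyung, Gill, Ghosh and Casella (2010), henceforth KGGC, viewed the Bayesian lasso as a marginal of a random effects model. To transfer convergence bounds, their Proposition 4.1 asserts that

$$
\|\mathbf C^n((x,y),\cdot)-\boldsymbol\pi\|\le\int\|\mathbf K^n((x,z,y),\cdot)-\boldsymbol\pi\|\,f(dz|x). \tag{1}
$$

Here bold letters denote the kernels and stationary laws on the full state spaces. If (1) were true, collapsing would preserve uniform ergodicity.

Their proof uses an identity that reads $\int f(y|x,z)f(dz|x,y')=f(y|x)$ in our notation, and this does not hold in general. The transfer of *geometric* ergodicity follows from the operator norm inequality and is not in question. Geometric ergodicity of lasso samplers has also been proved directly (Khare and Hobert 2013; Vats 2017).

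The closest related phenomenon concerns walks on finite graphs. Ding and Peres (2013) and Hermon and Peres (2018) showed that mixing times are sensitive to bounded changes of edge weights. The latter paper also showed that lumping states can slow mixing, although it cannot decrease the spectral gap. Those constructions use rare states as shortcuts, and so do ours. In our problem, however, the slow chain is prescribed, and we optimize over all samplers that collapse to it. We know of no earlier solution of this problem, even for a bivariate normal target.

### 1.3 A First Example

Let $Y$ and $W$ be independent standard normal variables, and set

$$
X=Y+W,\qquad Z=\mathbf 1\{YW\le0\}.
$$

The collapsed chain has $C(y,\cdot)=N(y/2,3/4)$, so $D_C(n)=1$ for every $n$.

In the grouped chain, $Z=1$ has probability at least $1/2$ from any $y$. Given $X=x>0$ and $Z=1$, the new state is $N(x/2,1/2)$ conditioned to lie outside $(0,x)$. It is negative with probability $1/2$, and its absolute value then has density proportional to $e^{-u^2-xu}$. The case $x<0$ is symmetric. Hence, for all $y$,

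$$
K(y,[-1,1])\ge\tfrac14P\{|N(0,1/2)|\le1\}>\tfrac15 .
$$

For $y\in[-1,1]$, consider the values of $x$ with $2\le|x|\le3$ and sign opposite to that of $y$. They show that the density of $K(y,\cdot)$ is bounded below on $[3,4]$, uniformly in such $y$. Thus $K$ is uniformly ergodic.

The variable $Z$ permits a reflection about the conditional mean, as in overrelaxation (Adler 1981). When the correlation is larger, one reflection no longer reaches the center, and a different construction is needed.

### 1.4 Summary

Section 2 gives a lower bound that holds for every augmentation when $X$ is conditionally normal. Section 3 gives a matching construction for log-concave marginals. In Section 4 we obtain the exact threshold for normal samplers, find the best worst-case distance up to a polynomial factor, and return to (1). Section 5 treats the Bayesian lasso, and Section 6 discusses limitations. Proofs are in the Appendix.

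## 2 Limits on Augmentation

For real $m>0$, say that a random vector $V$ satisfies $\mathrm M(m)$ if

$$
E\exp\left(\frac{|V|^2}{2m}-b|V|\right)<\infty\quad\text{for some } b\ge0 .
$$

A vector satisfies this condition for some $m$ exactly when it is sub-Gaussian.

**Proposition 2.1.** *Suppose that $X|Y\sim N_k(HY,I)$ for a matrix $H$, with $\pi$ arbitrary. If some augmentation satisfies*

$$
\operatorname*{ess\,sup}_y\|K^m(y,\cdot)-\pi\|<1,
$$

*then $HY$ satisfies $\mathrm M(m)$.*

**Proof:** See Appendix 1.

The proof writes the displacement of the chain as a difference of a forward and a backward martingale. This device is due to Lyons and Zheng (1988), and it underlies probabilistic proofs of the Carne–Varopoulos bound (Peyre 2008). In a Gibbs sampler with normal conditionals, both martingales are exactly normal, whatever $Z$ may be.

## 3 Uniformly Ergodic Augmentations

We use the following condition.

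**(A)** The density $\pi$ is positive and log-concave on $\mathbb R^d$. The function $f(x|y)$ is positive, jointly continuous, and differentiable in $y$. With $S(x,y)=\nabla_y\log f(x|y)$, for all $x,y,v$,

$$
\log f(x|y+v)\ge\log f(x|y)+S(x,y)'v-|v|^2/2. \tag{2}
$$

Inequality (2) bounds the observed information about $Y$ by the identity matrix. Any other constant bound reduces to this one by rescaling $Y$.

**Proposition 3.1.** *Assume (A), and let $m\ge1$ be an integer such that $Y$ satisfies $\mathrm M(m)$.*

*(a) There is an augmentation with $m+1$ values for which $K$ is uniformly ergodic and $D_K(m)<1$.*

*(b) If the first coordinate of $X$ is normal with variance one given $Y$, then two values suffice.*

*(c) Suppose that $Y$ satisfies $\mathrm M(m')$ for some real $m'<m$. For every $\epsilon>0$, the augmentation in (a) can be chosen so that $\|K^n(y,\cdot)-\pi\|\le\epsilon$ for all $n\ge m$ and all $y$ outside a bounded set.*

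**Proof:** See Appendix 2.

The idea is as follows. Given $X$, an auxiliary variable can send the chain from one set to another whenever the second has much larger conditional mass. By (2), a jump of length $\ell$ is possible if the stationary mass grows by a factor of about $e^{\ell^2/2}$. Going from distance $u$ to the center in $m$ equal jumps therefore needs a total factor of about $e^{u^2/(2m)}$, and $\mathrm M(m)$ provides it.

The intermediate stops are thin sets, which we call *relays*. Their masses grow just fast enough to allow each jump. Log-concavity ensures that there is room for them.

The two propositions match in the normal location model. The collapsed chain of this model is also known as the proximal sampler (Lee, Shen and Tian 2021).

**Corollary 3.2.** *Let $X|Y\sim N_d(Y,I)$, with $\pi$ positive and log-concave on $\mathbb R^d$. Then $D_C(n)=1$ for all $n$. For each integer $m\ge1$, the following are equivalent.*

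1. *Some augmentation has $D_K(m)<1$.*
2. *Some binary augmentation is uniformly ergodic and has $D_K(m)<1$.*
3. *$Y$ satisfies $\mathrm M(m)$.*

*In particular, a uniformly ergodic augmentation exists if and only if $\pi$ is sub-Gaussian.*

Normal conditionals are not needed for the construction.

**Corollary 3.3.** *Let the joint and marginal densities be $e^{-U(x,y)}$ and $e^{-V(y)}$, with $U$ and $V$ twice continuously differentiable on $\mathbb R^{k+d}$ and $\mathbb R^d$. Suppose that $\nabla_y^2U\preceq\kappa I$ and $\nabla^2V\succeq I$, where $\kappa>1$. Then some finite-valued augmentation is uniformly ergodic and has $D_K(\lceil\kappa-1\rceil)<1$. For every $\kappa$, the integer $\lceil\kappa-1\rceil$ is the smallest that works throughout this class.*

**Proof:** Both corollaries are proved in Appendix 4.

## 4 The Normal Gibbs Sampler

Let $(X,Y)$ be nondegenerate multivariate normal, with $X$ and $Y$ dependent. Let $r\in(0,1)$ be their largest squared canonical correlation. This is the $L^2$ rate of $C$ (Liu, Wong and Kong 1994), and $T=1/(1-r)$ is its relaxation time. Define

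$$
\Delta_n=\inf_g D_K(n),
$$

where the infimum is over all augmentations.

**Proposition 4.1.** *In this setting $D_C(n)=1$ for all $n$, and the following hold.*

*(a) $\Delta_n<1$ if and only if $n\ge r/(1-r)$. For such $n$, there is a binary augmentation that is uniformly ergodic and has $D_K(n)<1$.*

*(b) There is an absolute constant $c$ such that, for all $n\ge16T$,*

$$
\frac{r^n}{2}\le\Delta_n\le c\,T\,r^n\sqrt{d+\log(n/r^n)} .
$$

*The lower bound holds for every $n$. The upper bound is achieved by a finite-valued, uniformly ergodic augmentation that depends on $n$.*

**Proof:** See Appendix 3.

Part (a) identifies the first iteration at which an augmentation can make any progress uniformly over starting points. It is $\lceil T-1\rceil$, in every dimension.

Part (b) shows that this progress can be substantial. For $\epsilon<1/2$, a suitable augmentation reaches distance $\epsilon$ from every starting point in $O(T\log(Td/\epsilon))$ iterations. No augmentation does so in fewer than $(T-1)\log(1/(2\epsilon))$. The proof also shows that the $L^2$ rates of these augmentations tend to $r$ as $n\to\infty$. Uniform ergodicity can thus be gained at an arbitrarily small cost in the $L^2$ rate.

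We can now say exactly when (1) is valid.

**Corollary 4.2.** *Inequality (1) always holds for $n=1$. Let $(X,Y)$ be bivariate normal with $0<r<1/2$, and let $\epsilon>0$. There is a binary augmentation with the following property. For every $n\ge2$, as $|x|,|y|\to\infty$, the left side of (1) tends to one and the right side has upper limit at most $\epsilon$. Both statements hold for either order of the two updates.*

**Proof:** See Appendix 4.

## 5 Applications

Consider the Bayesian lasso of Park and Casella (2008), with $N\ge2$ observations, centered response $\tilde y\ne0$, centered $N\times p$ design matrix $A$, and fixed penalty $\lambda>0$. The hierarchy is

$$
\beta_j|\sigma,\theta\overset{ind}{\sim}N(0,\sigma^2\theta_j),\qquad \theta_j\overset{iid}{\sim}\text{exponential with rate }\lambda^2/2,
$$

where $\theta_j$ is the local variance $\tau_j^2$ of KGGC. After the intercept is integrated out under a flat prior, the likelihood is proportional to $\sigma^{-(N-1)}\exp\{-|\tilde y-A\beta|^2/(2\sigma^2)\}$.

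### 5.1 Known Variance

Take $X=\beta$ and $Y=\theta$. By rescaling $\tilde y$ we may assume that $\sigma=1$.

**Proposition 5.1.** *If $\operatorname{rank}(A)<p$, then $D_C(n)=1$ for all $n$. However, let*

$$
\delta=\frac1{2(1+|\tilde y|^2)},\qquad L=\frac{2}{\lambda^2\delta},\qquad G=[L,2L]^p .
$$

*The augmentation $Z=\mathbf 1\{\theta\in G\text{ or }\sum_j\theta_j\ge\delta|\beta|^2\}$ is uniformly ergodic.*

**Proof:** See Appendix 5.

Thus collapsing destroys uniform ergodicity even when the collapsed chain is a lasso sampler.

### 5.2 Unknown Variance

Now give $\sigma^2$ the prior $1/\sigma^2$, and take $X=\beta$ and $Y=(\sigma,\theta)$. With $A_1$ the first column of $A$, put

$$
\omega(Y)=\sigma\,(|A_1|^2+1/\theta_1)^{-1/2}.
$$

This is the standard deviation of $\beta_1$ given all the other parameters. Let $\pi_a$ be $\pi$ conditioned on $\omega\ge a$.

**Proposition 5.2.** *For every design, as $a\to\infty$,*

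$$
\inf_g\ \min_{n\le \log a/(8\log\log a)}\|\pi_aK^n-\pi\|\longrightarrow1 .
$$

*Consequently $D_K(n)=1$ for every augmentation and every $n$.*

**Proof:** See Appendix 5.

Taking $Z$ to be the intercept gives the two blocks of Proposition 4.2 in KGGC. Under the prior $1/\sigma^2$, geometric ergodicity of that sampler therefore cannot be strengthened to uniform ergodicity. The same is true after adding random effects, or any other variables, to the block containing $\beta$, provided the posterior of $(\beta,\sigma,\theta)$ is unchanged.

## 6 Discussion

A bound on the worst-case burn-in of a grouped sampler cannot simply be passed to its collapse. Something does survive: for normal conditionals, such a bound forces the tail condition in Proposition 2.1. In the normal location model with a positive log-concave marginal, that condition is also sufficient.

The relay construction is an existence result. It uses irregular measurable sets and is not proposed as a practical algorithm. In parts (a) and (b) of Proposition 3.1, $D_K(m)$ may be very close to one. The quantitative bound in Proposition 4.1(b) is proved only for normal targets, and we do not know whether its polynomial factor can be removed. We also do not have a necessary and sufficient condition outside the normal settings of Corollary 3.2 and Proposition 4.1.

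## Appendix

### 1. Proof of Proposition 2.1

Run the grouped sampler in stationarity, producing the Markov sequence

$$
Y_0,\ (X_1,Z_1),\ Y_1,\ \dots,\ (X_m,Z_m),\ Y_m .
$$

Both $(X_t,Z_t,Y_{t-1})$ and $(X_t,Z_t,Y_t)$ have the law of $(X,Z,Y)$. The law of the sequence is therefore unchanged by reversal. Put

$$
F=\sum_{t=1}^m(X_t-HY_{t-1}),\qquad F^*=\sum_{t=1}^m(X_t-HY_t).
$$

Given the past, each summand of $F$ is standard normal. Thus $F\sim N(0,mI)$ independently of $Y_0$. By reversal, $F^*\sim N(0,mI)$. Moreover,

$$
HY_0=HY_m+F^*-F. \tag{3}
$$

Suppose that the essential supremum is at most $1-3c$, where $c>0$. Choose $L$ such that $P(|HY|>L)\le c$ and $P(|F|>L)\le c$. Almost surely $P(|HY_m|\le L\,|\,Y_0)\ge2c$, and hence

$$
P(|HY_m|\le L,\ |F|\le L\,|\,Y_0)\ge c .
$$

On this event, (3) gives $|HY_0|\le|F^*|+2L$. Applying the nondecreasing function $\psi(u)=\exp\{(u-2L-1)_+^2/(2m)\}$, we obtain

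$$
c\,E\psi(|HY_0|)\le E\exp\{(|F^*|-1)_+^2/(2m)\}<\infty .
$$

Since $(u-b)_+^2\ge u^2-2bu$ for $u,b\ge0$, condition $\mathrm M(m)$ follows. $\square$

### 2. Proof of Proposition 3.1

#### 2.1 Basic Inequality

Fix $\eta\in(0,1/8]$ and put $Q^2=2d+4\log(1/\eta)$. Call $(x,y)$ *regular* if $|S(x,y)|\le Q$.

Exponentiating (2) and integrating over $x$ gives $E(e^{S'v}|Y=y)\le e^{|v|^2/2}$. Averaging over $v\sim N(0,I/2)$ gives $E(e^{|S|^2/4}|Y=y)\le2^{d/2}$. By Markov's inequality,

$$
P\{(X,y)\text{ is regular}\,|\,Y=y\}\ge1-\eta\quad\text{for all }y. \tag{4}
$$

The same argument shows that a standard normal vector in $\mathbb R^d$ has norm at most $Q$ with probability at least $1-\eta$.

If $(x,y)$ is regular and $|y'-y|\le\ell$, then (2) and $e^{-Q^2/2}\le\eta^2$ give

$$
f(x|y)\le e^{Q\ell+\ell^2/2}f(x|y')\le\eta^2e^{(\ell+Q)^2/2}f(x|y'). \tag{5}
$$

#### 2.2 Relays

Let $w>0$, $L\ge0$ and $R>L+w$ be parameters to be chosen later. Let $\{a_i\}$ be a maximal $w$-separated subset of $\{|y|\ge R\}$. A volume comparison gives

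$$
\#\{i:|a_i|\le u\}\le(1+2u/w)^d. \tag{6}
$$

For $0\le t\le m$, let $B_{i,t}$ be the closed ball of radius $w$ centered at

$$
(1-t/m)\,a_i+(t/m)\,L\,a_i/|a_i| .
$$

The balls $B_{i,0}$ cover $\{|y|\ge R\}$, and the balls $B_{i,m}$ lie in $\{|y|<R\}$. Any point of $B_{i,t-1}$ is within distance $\ell_i=(|a_i|-L)/m+2w$ of any point of $B_{i,t}$.

Let $\alpha>0$ be the minimum $\pi$-measure of a ball of radius $w$ whose center has norm $L$. Define

$$
p_i=\pi(B_{i,0}),\qquad\Lambda_i=e^{(\ell_i+Q)^2/2},\qquad\zeta_i=\Lambda_i(p_i/\alpha)^{1/m}.
$$

For now, assume that

$$
\sum_i\zeta_i\le\eta\alpha/2. \tag{7}
$$

A measure with a log-concave density satisfies $\pi((1-u)B+uB')\ge\pi(B)^{1-u}\pi(B')^u$ for convex sets $B,B'$ and $0\le u\le1$ (Prékopa 1971). Thus $\pi(B_{i,t})\ge p_i^{1-t/m}\alpha^{t/m}$, and

$$
q_{i,t}:=\frac{p_i\Lambda_i^t}{\pi(B_{i,t})}\le\zeta_i^t,\qquad
q:=\sum_i\sum_{t=1}^mq_{i,t}\le2\sum_i\zeta_i\le\eta\alpha. \tag{8}
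$$

We claim that there are pairwise disjoint sets $E_{i,t}\subset B_{i,t}$, for $1\le t<m$, with

$$
\pi(E_{i,t})=p_i\Lambda_i^t,\qquad\operatorname{vol}(E_{i,t})=q_{i,t}\operatorname{vol}(B_{i,t}). \tag{9}
$$

For $t<m$, the center of $B_{i,t}$ has norm at least $|a_i|/m$. These balls therefore form a locally finite family. They divide their union into countably many bounded cells, according to which balls contain a point.

The range of a finite nonatomic vector measure is convex (Lyapunov 1940). Since $q\le1$, we can cut disjoint pieces from each cell, one for each ball $B_{i,t}$ containing it. The piece for $B_{i,t}$ can be chosen to carry the fraction $q_{i,t}$ of both the $\pi$-measure and the volume of the cell. Taking unions over cells proves (9).

Put $E_t=\bigcup_iE_{i,t}$ for $1\le t<m$, and let $E$ be the union of these relays. Then $\pi(E)\le q$. Finally, set

$$
E_0=\{|y|\ge R\}\setminus E,\qquad O=\{|y|<R\}\setminus E,\qquad E_{i,0}=E_0\cap B_{i,0}.
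$$

The sets $O,E_0,\dots,E_{m-1}$ partition $\mathbb R^d$, and

$$
\pi(O\,|\,B_{i,m})\ge1-q/\alpha\ge1-\eta. \tag{10}
$$

#### 2.3 The Augmentation

Let $\phi_{i,t}(x)=\min_{u\in B_{i,t}}f(x|u)$. For $1\le t\le m$, define

$$
g_t^-(x,y)=(1-2\eta)\,\mathbf 1\{y\in E_{t-1},\ (x,y)\text{ regular}\},
$$

$$
g_t^+(x,y)=\eta\,\mathbf 1_{E_t}(y)\quad(t<m),\qquad
g_m^+(x,y)=\eta\sum_iq_{i,m}\mathbf 1_{B_{i,m}}(y)\frac{\phi_{i,m}(x)}{f(x|y)} .
$$

Since $g_m^+\le\eta$, the sum of all these functions is at most one. Set $g(t|x,y)=g_t^-+g_t^+$, and give the remaining probability to $Z=0$. On $O$ we have $g(0|x,y)\ge1-\eta$. Every value of $Z$ has positive conditional probability given $X=x$, for almost every $x$, so $K(y,\cdot)$ is defined for all $y$.

By (5), (8) and (9), for every $x$ and every $1\le t\le m$,

$$
\int g_t^-f(x|y)\,\pi(dy)\le\eta^2\sum_ip_i\Lambda_i^t\phi_{i,t}(x)\le\eta\int g_t^+f(x|y)\,\pi(dy).
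$$

Hence the law of $Y'$ given $X=x$ and $Z=t$ is a mixture with weight at least $1/(1+\eta)$ on the normalized measure $g_t^+f(x|y)\pi(dy)$. For $t<m$, this measure is carried by $E_t$. For $t=m$, it is a mixture of the laws $\pi(\cdot|B_{i,m})$.

From $y\in E_{t-1}$, the chain draws from this component with probability at least

$$
\frac{(1-\eta)(1-2\eta)}{1+\eta}\ge1-4\eta, \tag{11}
$$

by (4). Iterating, for $y\in E_j$ we have

$$
K^{m-j}(y,\cdot)\ge(1-4\eta)^m\nu_y, \tag{12}
$$

where $\nu_y$ is a mixture of the laws $\pi(\cdot|B_{i,m})$. Now $\|\nu_y-\pi\|\le1-\alpha$, and the distance to stationarity is nonincreasing in time. Therefore

$$
\|K^n(y,\cdot)-\pi\|\le1-(1-4\eta)^m\alpha\qquad(y\notin O,\ n\ge m). \tag{13}
$$

For $y\in O$, we keep only the term $Z=0$ in Bayes' formula. Since $P(Z=0|X)\le1$,

$$
K(y,\cdot)\ge(1-\eta)^2\,C(y,\cdot\cap O)\qquad(y\in O). \tag{14}
$$

The density of $C(y,\cdot)$ with respect to $\pi$ is $\int f(x|y)f(x|y')/f(x)\,dx$, where $f(x)$ is the marginal density of $X$. By positivity and continuity of $f(x|y)$, it is bounded below for $|y|,|y'|\le R$. Thus $K(y,\cdot)\ge c\,\pi(\cdot\cap O)$ for $y\in O$, with $c>0$. Together with (13), this gives $D_K(m)<1$.

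By (10) and (12), the chain enters $O$ within $m$ steps with probability bounded below. It then stays in $O$ with probability at least $c\,\pi(O)$ at each step. Hence $K^{m+1}(y,\cdot)\ge c'\pi(\cdot\cap O)$ for all $y$, with $c'>0$, and $K$ is uniformly ergodic.

#### 2.4 Choice of Parameters

It remains to arrange (7). Write $u=|a_i|$. Condition $\mathrm M(m)$ gives

$$
\log p_i\le-\frac{(u-w)^2}{2m}+b(u+w)+O(1). \tag{15}
$$

The quadratic terms in $\log\zeta_i$ cancel, leaving

$$
\log\zeta_i\le-\frac um\left(\frac{L-w}{m}-2w-Q-b\right)+O(1),
$$

where the last term does not depend on $i$ or $R$. Take $w=1$ and $L=1+m(3+Q+b)$, so that the expression in parentheses equals one. By (6), $\sum_i\zeta_i\to0$ as $R\to\infty$. This proves (a).

For (b), let $\mathcal X_t=\{x:\lfloor x_1\rfloor\equiv t\pmod m\}$. There is $c_0>0$ such that $P(X\in\mathcal X_t|Y=y)\ge c_0$ for all $t$ and $y$. Choose $\eta\le\min(1/8,c_0/2)$, and define a binary augmentation by

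$$
\tilde g(1|x,y)=g(t|x,y)\quad\text{for }x\in\mathcal X_t,\ 1\le t\le m.
$$

From $y\in E_{t-1}$, the draw $X$ is regular and lies in $\mathcal X_t$ with probability at least $c_0/2$. The bound (11) is therefore replaced by $c_0/3$. Since $\tilde g(0|x,y)\ge g(0|x,y)$, inequality (14) still holds, and the rest of the argument is unchanged.

For (c), take $L=0$, and take $w$ large enough that $\alpha\ge1-\eta$. Now (15) holds with $m'$ in place of $m$. Thus $\log\zeta_i\le-c\,u^2+O(u)$ for some $c>0$, and (7) holds for large $R$. The bound in (13) is at most $(4m+1)\eta$, which is at most $\epsilon$ for small $\eta$. $\square$

### 3. Proof of Proposition 4.1

Put $s=r/(1-r)=T-1$. After invertible affine transformations of $X$ and of $Y$, we may assume that

$$
Y\sim N_d(0,sI),\qquad X|Y\sim N_k(HY,I),
$$

where $H$ is rectangular diagonal with entries $1=h_1\ge h_2\ge\dots\ge0$. Set $h_j=0$ for $j>k$, and let $\Gamma$ be the $d\times d$ diagonal matrix with entries $sh_j^2/(1+sh_j^2)$. Its largest entry is $r$, and

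$$
C^n(y,\cdot)=N\big(\Gamma^ny,\ s(I-\Gamma^{2n})\big). \tag{16}
$$

In particular, $D_C(n)=1$.

#### 3.1 The Threshold

Condition (A) holds because $H'H\preceq I$. If $n\ge s$, then $Y$ satisfies $\mathrm M(n)$, and Proposition 3.1(b) applies. If $n<s$, then $HY$ fails $\mathrm M(n)$, because its first coordinate has variance $s$. Proposition 2.1 then gives $\Delta_n=1$. This proves (a).

#### 3.2 The Lower Bound

Let $\Pi$ denote integration against $\pi$. The operator $K^n-\Pi$ has norm at most $2D_K(n)$ on $L^\infty(\pi)$. By self-adjointness and interpolation, the same bound holds on $L^2(\pi)$. Therefore

$$
\|K-\Pi\|_{L^2}^n\le2D_K(n). \tag{17}
$$

If $h(Y)$ is the first coordinate of $Y$, then

$$
\langle h,Kh\rangle=\operatorname{Var}E(h|X,Z)\ge\operatorname{Var}E(h|X)=r\operatorname{Var}h .
$$

Thus $\|K-\Pi\|_{L^2}\ge r$, and $\Delta_n\ge r^n/2$.

#### 3.3 The Upper Bound

Apply the construction of Appendix 2 with

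$$
m=\lceil16T\rceil\le n,\qquad\eta=\frac{r^n}{8n},\qquad L=0,\qquad w=\sqrt s\,Q,\qquad R=48mw .
$$

Then $\alpha\ge1-\eta$. We first check (7). Write $\rho=|a_i|/w\ge48m$. Since $s\le m/16$ and $(2\sqrt s+1)^2\le5T$,

$$
\log\Lambda_i=\frac{Q^2}2\left(\frac{\sqrt s\,\rho}{m}+2\sqrt s+1\right)^2\le Q^2\left(\frac{\rho^2}{16m}+5T\right).
$$

A half-space bound gives $p_i\le e^{-(\rho-1)^2Q^2/2}\le e^{-\rho^2Q^2/8}$. Also $\alpha^{-1/m}\le2\le e^{TQ^2}$. Hence

$$
\log\zeta_i\le Q^2\left(-\frac{\rho^2}{16m}+6T\right)\le-2\rho Q^2 .
$$

By (6), at most $(2j+3)^d\le e^{jQ^2}$ indices have $\rho\in[j,j+1)$. Summing over integers $j\ge48m$ gives

$$
\sum_i\zeta_i\le2e^{-48mQ^2},\qquad q\le4e^{-48mQ^2}.
$$

Since $e^{-Q^2}\le\eta^4$, condition (7) holds.

For $y\notin O$, inequality (13) gives

$$
\|K^n(y,\cdot)-\pi\|\le(4m+1)\eta\le r^n .
$$

Now let $y\in O$. The mean of $C(y,\cdot)$ has norm at most $rR\le R-2w$, and its covariance is at most $sI$. Therefore $C(y,\{|y'|\ge R\})\le\eta$.

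The covariance is also at least $(s/T)I$. Thus the density of $C(y,\cdot)$ is bounded by the maximum $M$ of the $N(0,(s/T)I)$ density. Integrating the latter density over the ball of radius $w$ about the origin shows that $M\operatorname{vol}(B_{i,t})\le e^{TQ^2/2}$. By (9),

$$
C(y,E)\le q\,e^{TQ^2/2}\le4e^{-Q^2}\le\eta .
$$

It follows that $C(y,O)\ge1-2\eta$ for every $y\in O$. Iterating (14), we find that $K^n(y,\cdot)$ and $C^n(y,\cdot)$ dominate a common measure of mass at least

$$
(1-\eta)^{2n}(1-2\eta)^n\ge1-4n\eta .
$$

Their distance is therefore at most $r^n/2$.

Finally, $r^{2n}\le e^{-32}$, and $-u-\log(1-u)\le u$ on $[0,1/2]$. By (16), the Kullback–Leibler divergence of $C^n(y,\cdot)$ from $\pi$ is at most

$$
\tfrac12r^{2n}(R^2/s+d)\le r^{2n}R^2/s .
$$

Pinsker's inequality gives $\|C^n(y,\cdot)-\pi\|\le48mQr^n$. Combining the cases,

$$
D_K(n)\le49\,mQ\,r^n .
$$

Since $m\le17T$ and $Q^2\le11\{d+\log(n/r^n)\}$, this proves (b). By (17), the $L^2$ rates of these augmentations tend to $r$. $\square$

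### 4. Proofs of the Corollaries

#### 4.1 Corollary 3.2

Condition (A) holds, so the equivalences follow from Propositions 2.1 and 3.1(b).

To see that $D_C(n)=1$, fix $L$. Compare the conditional probability of $\{|Y|\le L\}$ with that of the unit ball centered at $(L+2)x/|x|$. This gives $P(|Y|\le L\,|\,X=x)=O(e^{-|x|})$. Also $|X|\to\infty$ in probability as $|y|\to\infty$. By induction on $n$, the probability that $C^n(y,\cdot)$ gives to any bounded set tends to zero as $|y|\to\infty$. $\square$

#### 4.2 Corollary 3.3

We have $\nabla_y^2\log f(x|y)=-\nabla_y^2U+\nabla^2V\succeq-(\kappa-1)I$. Thus (A) holds for $\sqrt{\kappa-1}\,Y$. Strong convexity of $V$ gives $\pi(y)\le c\exp(-|y|^2/2+b|y|)$ for some constants $b$ and $c$. The rescaled vector therefore satisfies $\mathrm M(\kappa-1)$, and Proposition 3.1(a) applies with $m=\lceil\kappa-1\rceil$.

The bivariate normal law with unit variances and $r=1-1/\kappa$ belongs to the class. Proposition 4.1(a) shows that no smaller integer works for it. $\square$

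#### 4.3 Corollary 4.2

Suppose first that each scan begins by updating $Y$, as in the proof in KGGC. The other block is then drawn from its stationary conditional law, so each distance in (1) equals the corresponding distance for $Y$. For $n=1$, inequality (1) is convexity of total variation. In general, the left side equals

$$
\left\|\int C^{n-1}(u,\cdot)f(u|x)\,du-\pi\right\|,
$$

while convexity bounds the right side by

$$
\int\|K^{n-1}(u,\cdot)-\pi\|\,f(u|x)\,du .
$$

If $r<1/2$, then $s<1$ in Appendix 3. Proposition 3.1(c) applies with $m=1$ and yields a binary augmentation. As $|x|\to\infty$, the law $f(\cdot|x)$ leaves every bounded set. For $n\ge2$, the second display therefore has upper limit at most $\epsilon$. The first tends to one by (16).

Now suppose that each scan ends by updating $Y$. For $n=1$, the two sides are the distances from stationarity of $X$ and of $(X,Z)$ given $y$, so (1) follows by marginalization. For $n\ge2$, the left side is at least $\|C^n(y,\cdot)-\pi\|$, and the right side is at most $\|K^{n-1}(y,\cdot)-\pi\|$. The same augmentation gives the conclusion. $\square$

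### 5. The Lasso Samplers

#### 5.1 Proof of Proposition 5.1

Let $\Theta=\operatorname{diag}(\theta)$. Given $\theta$, the vector $\beta$ is normal with precision $A'A+\Theta^{-1}$. Given $\beta$, the law of $\theta$ is proportional to

$$
\mu_\beta(d\theta)=\prod_j\theta_j^{-1/2}\exp\left(-\frac{\beta_j^2}{2\theta_j}-\frac{\lambda^2\theta_j}2\right)d\theta_j .
$$

*The collapsed chain.* Choose a unit vector $u$ with $Au=0$, and let $J$ be its support. Condition on $\theta$ and on the projection of $\beta$ orthogonal to $u$. Then $u'\beta$ is normal with variance $1/(u'\Theta^{-1}u)\ge\min_{j\in J}\theta_j$. Hence $\min_J|\beta_j|\to\infty$ in probability as $\min_J\theta_j\to\infty$, uniformly in the remaining coordinates.

For fixed $M$, comparing the intervals $(0,M]$ and $[2M,3M]$ gives

$$
P(\theta_j\le M\,|\,\beta)=O\big(e^{-\beta_j^2/(4M)}\big).
$$

By induction, for each fixed $n$, the value of $\min_J\theta_j$ after $n$ steps tends to infinity in probability as its starting value does. Thus $D_C(n)=1$.

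*The grouped chain.* The conditional mean $\bar\beta$ minimizes $|\tilde y-A\beta|^2+\beta'\Theta^{-1}\beta$, so $\bar\beta'\Theta^{-1}\bar\beta\le|\tilde y|^2$. The conditional covariance is at most $\Theta$. Hence

$$
E(|\beta|^2\,|\,\theta)\le(1+|\tilde y|^2)\sum_j\theta_j,
$$

and Markov's inequality gives $P(Z=1|\theta)\ge1/2$.

There are positive constants $c_1$ and $c_2$, not depending on $\beta$, such that

$$
\mu_\beta\Big\{\sum_j\theta_j\ge\delta|\beta|^2\Big\}\le c_1e^{-\lambda^2\delta|\beta|^2/4},\qquad
\mu_\beta(G)\ge c_2e^{-|\beta|^2/(2L)}.
$$

For the first bound, use half of the term $\lambda^2\sum_j\theta_j/2$ and integrate the other half. The two exponents agree by the choice of $L$. Therefore

$$
K(\theta,G)\ge\frac{c_2}{2(c_1+c_2)}\quad\text{for all }\theta .
$$

On $G$ we always have $Z=1$, so $K(\theta,\cdot)\ge C(\theta,\cdot\cap G)$ for $\theta\in G$. The density of $C$ is bounded below on the compact set $G\times G$. Thus $K^2$ satisfies a uniform minorization. $\square$

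#### 5.2 Proof of Proposition 5.2

Write $b=\beta/\sigma$, and let $P_0$ be the prior law of $(b,\theta)$. Under $P_0$ we have $b_j=\sqrt{\theta_j}\,\xi_j$, with $\xi_j$ standard normal and independent of $\theta$. Also $P_0(|b_j|\ge u)=e^{-\lambda u}$. The posterior is proportional to

$$
\sigma^{-N}\exp\left(-\tfrac12|\tilde y/\sigma-Ab|^2\right)d\sigma\,P_0(db,d\theta). \tag{18}
$$

It is proper. Indeed $N\ge2$, and the $P_0$-expectation of the exponential factor is exponentially small in $1/\sigma$ as $\sigma\to0$.

Put $\ell=\log a$, with $a$ large. Below, $c$ and $c'$ denote positive constants that depend only on the data and $\lambda$. We need three estimates.

First, restrict (18) to $\theta_1\ge1$, $|b|\le1$ and $\sigma\ge a(|A_1|^2+1)^{1/2}$. On this set $\omega\ge a$ and the exponential factor is bounded below. Hence

$$
\pi(\omega\ge a)\ge c\,a^{1-N}. \tag{19}
$$

Second, $\beta_1$ is normal with standard deviation $\omega$ given all the other parameters. Therefore

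$$
P(|\beta_1|<\omega/\ell^2\,|\,Y)\le\ell^{-2}. \tag{20}
$$

Third, let $\mathcal B=\{|\beta_1|\ge a^{1/4},\ |\beta_1|>\ell^2\omega\}$. The ratio

$$
|\beta_1|/\omega=|\xi_1|(1+|A_1|^2\theta_1)^{1/2}\le\tfrac12(\xi_1^2+1+|A_1|^2\theta_1)
$$

has an exponential moment under $P_0$. Bound the exponential factor in (18) by one, and split the integral at $\sigma=1$. This gives

$$
P(\mathcal B)\le c\,e^{-c'\ell^2}+c\int_0^1\sigma^{-N}e^{-\lambda a^{1/4}/\sigma}\,d\sigma, \tag{21}
$$

which is smaller than any power of $1/a$ as $a\to\infty$.

Now run any grouped sampler in stationarity for $n\le\ell/(8\log\ell)$ iterations, and condition on $\omega(Y_0)\ge a$. Before conditioning, each pair $(X_t,Y_t)$ has the posterior law. By (19)–(21), except with conditional probability at most

$$
n\ell^{-2}+\frac{nP(\mathcal B)}{\pi(\omega\ge a)}=o(1),
$$

we have both $|\beta_{1,t}|\ge\omega(Y_{t-1})/\ell^2$ and $(X_t,Y_t)\notin\mathcal B$ for all $1\le t\le n$. This error bound does not depend on the augmentation.

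On this event we claim that $\omega(Y_t)\ge a\ell^{-4t}\ge a^{1/2}$ for $0\le t\le n$. If the claim holds at $t-1$, then $|\beta_{1,t}|\ge a^{1/2}/\ell^2\ge a^{1/4}$. Since $(X_t,Y_t)\notin\mathcal B$,

$$
\omega(Y_t)\ge|\beta_{1,t}|/\ell^2\ge\omega(Y_{t-1})/\ell^4,
$$

which proves the claim.

Thus $\pi_aK^n$ gives probability $1-o(1)$ to the set $\{\omega\ge a^{1/2}\}$, whose stationary probability tends to zero. This proves the stated limit. Since $\pi_a$ is absolutely continuous with respect to $\pi$, the essential supremum of $\|K^n(y,\cdot)-\pi\|$ equals one for every $n$. $\square$
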